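# The breakdown radius of Hellinger tests for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé built tests between Hellinger balls of Markov transition densities under two-sided bounds on the iterated kernel of the observed chain, and left open how far this assumption can be weakened. We impose it only on the centres $t,u$ of the balls. Of the true kernel we require only a bound $\tau$ on its mean escape time from small sets. Let $d=H(t,u)\wedge\tau^{-1/2}$. For an arbitrary initial law, balls of radius at most $cd$ can be tested with errors $O(e^{-cnd^2})$. On $[0,1)$, for centres bounded above and away from zero and $\tau$ larger than a constant, both orders are optimal. In particular, for radii above $Cd$, no test beats guessing, whatever the sample size. For models satisfying Birgé's bounds, we derive a model selection theorem which adapts to $\tau$. We also determine the cost of having no bound on $\tau$ when the chain starts from the reference measure.

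*AMS 2000 subject classifications:* Primary 62G10, 62G35; secondary 62M05.

*Keywords and phrases:* Robust testing, Hellinger distance, Markov chains, Doeblin's condition, lower bounds.

## 1. Introduction

Le Cam [13] showed that estimators can be built from tests between Hellinger balls, and Birgé [4] turned this idea into a general method of model selection. The method needs tests with exponentially small errors between balls whose radii are a fixed fraction of the distance between their centres. Such tests always exist for independent observations. For Markov chains they were obtained in [3], used for Bayesian purposes in [9], and improved in Section 6 of [5].

The result of [5] rests on its Assumption 3. An average of the iterates of the true transition density $s$ must be bounded from above and from below, and the statistician must know the lower bound and which iterates are involved. Birgé regards this as a serious restriction and reports that he could not weaken it. The condition fits poorly with robustness: it bears on the unknown chain, and it can be destroyed by modifying $s$ on an arbitrarily small set of rows.

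Later work has mostly avoided the difficulty by changing the loss. Sart [18] needs no assumption on the chain when both the loss and the approximation term are weighted by the observed trajectory. His bounds for a deterministic loss assume stationarity and a stationary density bounded from below, and they involve mixing coefficients. This approach was extended to controlled chains in [1]. On finite spaces, [2] gives mixing-free bounds for a Rényi divergence rate, while [14] treats robust estimation of stationary laws. Gaitonde and Mossel [8] stress that a few corrupted rows can trap a chain, and recover the original stationary law when the corrupted matrix is given. To our knowledge, none of these works determines what must be assumed of $s$ in Birgé's problem.

We answer this question up to constants, in the minimax sense. Birgé's condition is kept for the model, where it can be checked. The true kernel then matters through one number, its mean escape time $\tau$ from small sets, which quantifies Doeblin's condition. Let $\varepsilon$ be the distance from $s$ to the model.

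* When $\tau\varepsilon^2$ is below a constant, the risk bound of the i.i.d. theory holds, up to a remainder $2e^{-cn/\tau}$. The estimator does not use $\tau$ (Theorem 2).
* When $\tau\varepsilon^2$ is above another constant, testing and estimation break down completely, even for stationary chains and $n\to\infty$ (Theorem 1 and Corollary 2).
* Starting the chain from the reference measure does not restore the usual theory. With no bound on $\tau$, a trajectory of any length is worth about $\varepsilon^{-2}$ observations (Theorems 3 and 4).

The lower bounds are proved on $[0,1)$, for centres bounded above and away from zero. They all come from one construction: a kernel modified on a small, finely scattered set can imitate a process with a hidden regime. Averaging over finely oscillating functions is a classical device for lower bounds; see for instance [17]. The upper bounds apply Birgé's test on short windows and take a majority vote, in the manner of [16].

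## 2. The framework and a summary of known results

### 2.1. Notations

Let $\pi$ be a probability on a measurable space $\Xi$ and $\mathcal S$ the set of transition densities with respect to $\pi$. We observe a chain $X_0,\dots,X_n$ with transition density $s\in\mathcal S$. We write $s_x=s(x,\cdot)$ and $s^j$ for the $j$-step density. The law of the chain is $\mathbb P_{s,\nu}$ when $X_0$ has law $\nu$, and $\mathbb P_{s,x}$ when $X_0=x$. A statement about $\mathbb P_s$ holds for every initial law. As in [5],
$$h^2(t_x,u_x)=\frac12\int\big(\sqrt{t_x}-\sqrt{u_x}\big)^2d\pi,\qquad H^2(t,u)=\int h^2(t_x,u_x)\,d\pi(x)\le1 .$$
Tests and estimators may be randomized, and estimators take their values in $\mathcal S$.

We fix $0<\alpha\le1\le\beta$, integers $k\ge1$ and $l\ge0$, and $\delta\in(0,1/2]$. We set $m_0=k+l+1$. The letters $c,C$ denote positive constants which depend only on $\alpha,\beta,k,l,\delta$ and may change from line to line.

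**Definition 1.** A kernel $t\in\mathcal S$ is *regular* if it satisfies Assumption 3 of [5]:
$$\alpha\le\frac1k\sum_{j=1}^kt^{l+j}(x,y)\le\beta\quad\text{for all }x,y.\tag{2.1}$$
It is *strongly regular* if $\alpha\le t\le\beta$ everywhere, which implies (2.1).

We shall use the following published result ([5], Proposition 1 with $z=0$).

**Proposition A.** *Let $t,u\in\mathcal S$ and $N'\ge1$. There is a test $\psi$ based on $X_0,\dots,X_{N'm_0}$, depending only on $t,u,k,l,N'$, such that for every regular $s$,*
$$\mathbb P_s[\psi=u]\le\exp\Big[-\frac{N'\alpha}{3}H^2(t,u)+2N'\beta H^2(s,t)\Big],$$
*and the same inequality holds with $t$ and $u$ exchanged.*

### 2.2. The escape time

**Definition 2.** The *escape time* of $s\in\mathcal S$ is
$$\tau(s)=\sup_{A:\ \pi(A)\le\delta}\ \sup_{x\in\Xi}\ \mathbb E_{s,x}\big[\inf\{i\ge1: X_i\notin A\}\big]\in[1,+\infty].$$

Doeblin's condition ([6], Chapter V) asks that, for some $j$, $\mathbb P_{s,x}[X_j\in A]\le1-\delta$ for all $x$ whenever $\pi(A)\le\delta$. It implies $\tau(s)\le j/\delta$.

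Either half of (2.1) also bounds $\tau(s)$. Under the lower half, the chain visits $A^c$ within $k+l$ steps with probability at least $\alpha/2$, hence $\tau(s)\le2(k+l)/\alpha$. Under the upper half, $\tau(s)\le2(k+l)$ provided that $\beta\delta\le1/2$. In particular, for any $\lambda>0$,
$$s\ge\lambda\ \text{ everywhere}\quad\Longrightarrow\quad\tau(s)\le2/\lambda.\tag{2.2}$$

## 3. The basic result

### 3.1. Tests between balls

Let $\mathcal B(t,\varepsilon,\tau)=\{s\in\mathcal S: H(s,t)\le\varepsilon,\ \tau(s)\le\tau\}$. Given two centres $t$ and $u$, the smallest possible sum of errors is
$$e_n(\varepsilon,\tau)=\inf_\psi\Big\{\sup_{s\in\mathcal B(t,\varepsilon,\tau),\,\nu}\mathbb P_{s,\nu}[\psi=u]+\sup_{s\in\mathcal B(u,\varepsilon,\tau),\,\nu}\mathbb P_{s,\nu}[\psi=t]\Big\}\le1 .$$

**Theorem 1.** *Let $t,u$ be regular with $H(t,u)>0$. Let $\varepsilon>0$, $1\le\tau<\infty$ and $d=H(t,u)\wedge\tau^{-1/2}$.*

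*(i) There is a test, which depends neither on $\varepsilon$ nor on $\tau$, whose two errors over the balls are at most $5\exp[-cnd^2]$ as soon as $\varepsilon\le cd$.*

*Assume moreover that $\pi$ is Lebesgue measure on $\Xi=[0,1)$, that $t$ and $u$ are strongly regular, and that $\tau\ge4/\alpha$.*

*(ii) For all $n$,*
$$e_n(\varepsilon,\tau)\ge\exp\Big[-\frac{4n}{\alpha\tau}\Big]\vee\frac12\exp\Big[-\frac{8\beta^2}{\alpha}nH^2(t,u)\Big]\ge\frac12\exp[-Cnd^2].$$

*(iii) If $\varepsilon^2\ge2d^2/\alpha$, then $e_n(\varepsilon,\tau)=1$ for all $n$. This remains true if only stationary chains are allowed.*

The truncated distance $H\wedge\tau^{-1/2}$ thus governs both the admissible radius and the error exponent. We prove (ii) and (iii) in this section and (i) in the next one.

### 3.2. A hidden set

Let $\pi$ be Lebesgue measure on $[0,1)$ and let $t,u$ be strongly regular. Fix $p\in(0,1/2]$, $q\in[0,1/2]$ and $w\in[0,1]$. Write $u(x,B)=\int_Bu_x\,d\pi$. For a set $A$ with $\pi(A)=p$, define
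$$s_A(x,y)=\begin{cases}t(x,y)&\text{if }x\notin A,\\[1mm] u(x,y)\left[(1-q)\dfrac{\mathbf 1_A(y)}{u(x,A)}+q\,\dfrac{\mathbf 1_{A^c}(y)}{u(x,A^c)}\right]&\text{if }x\in A.\end{cases}$$
Then $s_A\in\mathcal S$ and $s_A\ge\alpha q$. By (2.2),
$$H^2(s_A,t)\le p,\qquad\tau(s_A)\le2/(\alpha q).\tag{3.1}$$
Let $\nu_A$ have density $w\mathbf 1_A/p+(1-w)\mathbf 1_{A^c}/(1-p)$. Note that $\nu_A=\pi$ when $w=p$.

We compare these chains with a switching process. Let $(I_i)_{i\ge0}$ be a Markov chain on $\{0,1\}$ with initial law $\mu$ and transition matrix $\Lambda$, where
$$\mu(1)=w,\qquad\Lambda(0,1)=p,\qquad\Lambda(1,0)=q.$$
Given $(I_i)$, draw $X_0$ from $\pi$, then draw $X_{i+1}$ from $t_{X_i}$ if $I_i=0$ and from $u_{X_i}$ if $I_i=1$. Let $\mathbb Q$ be the law of $(X_i)$.

**Lemma 1.** *For every $n$ and every measurable $f:\Xi^{n+1}\to[0,1]$,*
$$\sup_{A:\ \pi(A)=p}\mathbb E_{s_A,\nu_A}[f]\ge\mathbb E_{\mathbb Q}[f].$$

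*Proof.* Take $U_0,\dots,U_{M-1}$ i.i.d. uniform on $[0,1)$. Let $A$ be the random set of those $x$ for which the fractional part of $Mx+U_{\lfloor Mx\rfloor}$ is less than $p$. Then $\pi(A)=p$. For each $x$, the quantity $u(x,A)$ has mean $p$ and is a sum of $M$ independent variables with values in $[0,\beta/M]$. It therefore tends to $p$ in probability as $M\to\infty$.

Fix distinct points $x_0,\dots,x_n$ and set $J_i=\mathbf 1_A(x_i)$. For $M$ large, the $J_i$ are i.i.d. with law $\omega=\Lambda(0,\cdot)$. With $g_0=t$ and $g_1=u$, the density of $\mathbb P_{s_A,\nu_A}$ at $(x_0,\dots,x_n)$ equals
$$Z\,\frac{\mu(J_0)}{\omega(J_0)}\prod_{i=1}^n\frac{\Lambda(J_{i-1},J_i)}{\omega(J_i)}\,g_{J_{i-1}}(x_{i-1},x_i).$$
Here $Z$ is a product of at most $n$ factors of the form $p/u(x_i,A)$ or $(1-p)/u(x_i,A^c)$. Each factor is at most $1/\alpha$ and tends to 1 in probability. By bounded convergence, the average of this density over $A$ tends to
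$$\sum_{j_0,\dots,j_n\in\{0,1\}}\mu(j_0)\prod_{i=1}^n\Lambda(j_{i-1},j_i)\,g_{j_{i-1}}(x_{i-1},x_i),$$
which is the density of $\mathbb Q$. By Scheffé's lemma, the mixture converges to $\mathbb Q$ in total variation. □

### 3.3. Proof of the lower bounds in Theorem 1

Set $\theta=2/(\alpha\tau)\le1/2$. By (2.2), each centre belongs to its own ball.

*Proof of (iii).* If $d=H(t,u)$, then $u$ belongs to both balls, and the claim follows. Otherwise $\theta\le\varepsilon^2$, and we take $p=q=\theta$ and $w=1/2$. By (3.1), $s_A\in\mathcal B(t,\varepsilon,\tau)$. Exchanging $t$ and $u$ gives kernels $s'_A\in\mathcal B(u,\varepsilon,\tau)$. The two constructions have the same switching law $\mathbb Q$, since $(I_i)$ and $(1-I_i)$ have the same distribution. By Lemma 1, the two errors of any test add up to at least $\mathbb Q[\psi=u]+\mathbb Q[\psi=t]=1$.

For the stationary version, apply this argument to $\psi(X_j,\dots,X_{j+n})$. Both $s_A$ and $s'_A$ are bounded below by $\alpha\theta$. Uniformly in $A$, the law of this segment is therefore within $(1-\alpha\theta)^j$ of the stationary one in total variation. It remains to let $j\to\infty$.

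*Proof of (ii).* Take $p=\varepsilon^2\wedge(1/2)$, $q=\theta$ and $w=1$. Then $I_0=\dots=I_n=1$ with probability $(1-\theta)^n\ge e^{-2n\theta}$. Hence $\mathbb Q\ge e^{-2n\theta}\mathbb P_{u,\pi}$ as laws of $(X_0,\dots,X_n)$. By Lemma 1, the sum of the errors is at least
$$e^{-2n\theta}\,\mathbb P_{u,\pi}[\psi=u]+\mathbb P_{u,\pi}[\psi=t]\ge e^{-2n\theta}.$$

For the second bound, let $\mathrm{KL}$ denote the Kullback–Leibler divergence. We have
$$\mathrm{KL}(t_x,u_x)\le\int\frac{(t_x-u_x)^2}{u_x}\,d\pi\le\frac{8\beta}{\alpha}h^2(t_x,u_x).$$
Under $\mathbb P_{t,\pi}$, each $X_i$ has a density bounded by $\beta$. The laws of $(X_0,\dots,X_j)$ therefore satisfy
$$\mathrm{KL}(\mathbb P_{t,\pi},\mathbb P_{u,\pi})\le C_1jH^2(t,u),\qquad C_1=8\beta^2/\alpha.\tag{3.2}$$
The Bretagnolle–Huber inequality ([19], Lemma 2.6) gives $e_n\ge\frac12\exp[-C_1nH^2(t,u)]$. □

**Remark.** The same example shows that the radius in [5] is optimal under Assumption 3 itself. Take $p=q=\theta\le1/(1+\beta)$. Then $s_A\le\beta'=\beta/(\alpha\theta)$. The probabilities $b_j=\mathbb P_{s_A,x}[X_j\notin A]$ satisfy $b_{j+1}\ge\theta(1-b_j)+(1-\beta\theta)b_j$, so that $b_j\ge1/(4\beta)$ for $j\ge1/\theta$. Thus $s_A$ satisfies (2.1) with the constants $\alpha'=\alpha/(4\beta)$, $\beta'$, $k'=1$ and $l'=\lceil1/\theta\rceil$.

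Birgé's test handles the squared radius $\alpha'H^2(t,u)/(12\beta')$ in this class, and no test handles the squared radius $\theta$. For fixed $t,u$, these two quantities have the same order as $\theta\to0$.

## 4. Tests which attain the lower bounds

### 4.1. Preliminary inequalities

The next lemma is a version for events of the chain inequality for the Hellinger distance due to Jayram [10]; see also [7]. We include a proof of the form that we need.

**Lemma 2.** *For $s,t\in\mathcal S$, any $\nu$ and any measurable $f:\Xi^{N+1}\to[0,1]$,*
$$\mathbb E_{s,\nu}[f]\le2\,\mathbb E_{t,\nu}[f]+8\,\mathbb E_{t,\nu}\Big[\sum_{i<N}h^2(s_{X_i},t_{X_i})\Big].$$

*Proof.* For $\lambda,\mu\ge0$, let
$$\Phi(\lambda,\mu)=\frac\mu2-\lambda+\frac12\big(2\sqrt\lambda-\sqrt\mu\big)_+^2.$$
It equals $(\sqrt\lambda-\sqrt\mu)^2$ when $\mu\le4\lambda$ and $\mu/2-\lambda$ otherwise. Moreover $(\mu/2-\lambda)_+\le\Phi\le(\sqrt\lambda-\sqrt\mu)^2$ everywhere. We claim that
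$$\int\Phi(\lambda t_x,\mu s_x)\,d\pi\le\Phi(\lambda,\mu)+4\lambda h^2(s_x,t_x).\tag{4.1}$$
If $\mu\le4\lambda$, the integral is at most
$$\int\big(\sqrt{\lambda t_x}-\sqrt{\mu s_x}\big)^2d\pi=\Phi(\lambda,\mu)+2\sqrt{\lambda\mu}\,h^2(s_x,t_x),$$
which gives (4.1). If $\mu>4\lambda$, we use $(2\sqrt{\lambda t_x}-\sqrt{\mu s_x})_+\le2\sqrt\lambda\,|\sqrt{t_x}-\sqrt{s_x}|$ in the definition of $\Phi$.

Let $\lambda_i$ and $\mu_i$ be the densities of $(X_0,\dots,X_i)$ under $t$ and $s$ with respect to $\nu\otimes\pi^{\otimes i}$. Since $\Phi(1,1)=0$, induction on (4.1) yields
$$\int\Phi(\lambda_N,\mu_N)\le4\,\mathbb E_{t,\nu}\Big[\sum_{i<N}h^2(s_{X_i},t_{X_i})\Big].$$
Finally, $f\cdot(\mu_N-2\lambda_N)\le2\Phi(\lambda_N,\mu_N)$. □

If $t$ is regular, then $t^{l+1}\le k\beta$, hence $t^j\le k\beta$ for all $j>l$. Let $P$ be the Markov kernel with density $t$ and $K=k^{-1}\sum_{j=1}^kP^{l+j}$. For any $x$ and $i$,
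$$\alpha\,\pi P^i\le KP^i(x,\cdot)=P^iK(x,\cdot)\le\beta\pi.$$
Consequently, for every $s\in\mathcal S$,
$$\mathbb E_{t,\pi}\Big[\sum_{i<N}h^2(s_{X_i},t_{X_i})\Big]\le\frac{N\beta}{\alpha}H^2(s,t).\tag{4.2}$$

We now show that a chain with a moderate escape time is, most of the time, in a state from which it can be compared with $t$.

**Lemma 3.** *Let $t$ be regular, $s\in\mathcal S$ and $L$ an integer such that*
$$L\ge100\big(\tau(s)+2l+2\big),\qquad\frac{800L\beta}{\alpha}H^2(s,t)\le\delta\wedge\frac1{200k\beta}.\tag{4.3}$$
*There is a set $A\subset\Xi$ with the following properties.*

*(a) If $x\notin A$, then $\mathbb E_{s,x}[f]\le2\mathbb E_{t,x}[f]+1/100$ for every measurable $f:\Xi^{L+1}\to[0,1]$.*

*(b) The number $W$ of indices $0\le i<n$ with $X_i\in A$ satisfies $\mathbb P_s[W>n/8]\le2\exp[-n/(14L)]$.*

*Proof.* Let
$$A=\Big\{x:\ \mathbb E_{t,x}\Big[\sum_{i<L}h^2(s_{X_i},t_{X_i})\Big]>\frac1{800}\Big\}.$$
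Property (a) follows from Lemma 2. By (4.2), (4.3) and Markov's inequality, $\pi(A)\le\delta\wedge(200k\beta)^{-1}$.

Let $F$ be the proportion of indices $0\le i<L$ with $X_i\in A$. Since $t^j\le k\beta$ for $j>l$, we have $\mathbb E_{t,x}[F]\le(l+1)/L+1/200$ for every $x$. Let $\sigma$ be the first index $i\ge0$ with $X_i\notin A$. Its expectation under $s$ is at most $\tau(s)$. The count $LF$ is at most $\sigma$ plus the number of visits to $A$ at times $\sigma,\dots,\sigma+L-1$. The strong Markov property and (a) give, for every $x$,
$$\mathbb E_{s,x}[F]\le\frac{\tau(s)+2l+2}{L}+\frac2{100}\le\frac3{100}.$$
Hence $\mathbb E_{s,x}[e^F]\le1+0.03(e-1)\le e^{0.052}$. Covering $\{0,\dots,n-1\}$ by $\lceil n/L\rceil$ consecutive blocks, we get
$$\mathbb E_s\big[e^{W/L}\big]\le\exp[0.052(n/L+1)].$$
Property (b) follows from Markov's inequality, since $1/8-0.052>1/14$. □

### 4.2. Voting over windows

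Set $\kappa=\sqrt{12\beta/\alpha}$ and $a=n\alpha/(100m_0)$. To each unordered pair $t,u\in\mathcal S$ with $H(t,u)>0$, attach the test of Proposition A with $N'=\lceil24/(\alpha H^2(t,u))\rceil$. It uses
$$N=m_0N'\le\frac{25m_0}{\alpha H^2(t,u)}$$
transitions. Let $f_{t,u}(x_0,\dots,x_N)$ be the probability that it selects $u$ given these observations, so that $f_{u,t}=1-f_{t,u}$. By Proposition A,
$$\mathbb E_{t_0,x}[f_{t,u}]\le e^{-4}\quad\text{for all $x$, if $t_0$ is regular and }\kappa H(t_0,t)\le H(t,u).\tag{4.4}$$
Our statistic is
$$V(t,u)=\frac1N\sum_{i=0}^{n-N}v_i,\qquad v_i=2f_{t,u}(X_i,\dots,X_{i+N})-1\in[-1,1].$$
We set $V(t,u)=0$ if $N>n$ or $H(t,u)=0$. In all cases $V(u,t)=-V(t,u)$.

**Proposition 1.** *Let $t_0$ be regular, $0<r\le1$, and let $s\in\mathcal S$ satisfy $\tau(s)<\infty$ and $H^2(s,t_0)\le c\,(r^2\wedge\tau(s)^{-1})$. There is an event $G$ with*
$$\mathbb P_s[G^c]\le2\exp\big[-cn\big(r^2\wedge\tau(s)^{-1}\big)\big]$$
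*such that, for all $t,u\in\mathcal S$ with $H(t,u)\ge r\vee\kappa H(t_0,t)$,*
$$\mathbb E_s\big[e^{V(t,u)}\mathbf 1_G\big]\le\exp\big[1-aH^2(t,u)\big].$$

The event $G$ is the same for all pairs. This is why $\tau(s)$ will not multiply the dimension in Theorem 2.

*Proof.* Take
$$L=\big\lceil100(\tau(s)+2l+2)+25m_0/(\alpha r^2)\big\rceil\le C\big(\tau(s)\vee r^{-2}\big).$$
For $c$ small enough, Lemma 3 applies to $s$ and $t_0$. We let $G=\{W\le n/8\}$, which has the required probability.

Fix a pair $t,u$ as in the statement, so that $N\le L$. Set $v'_i=v_i$ if $X_i\notin A$ and $v'_i=-1$ otherwise. For $x\notin A$, Lemma 3(a) and (4.4) give $\mathbb E_{s,x}[f_{t,u}]\le2e^{-4}+1/100\le1/10$. By convexity of the exponential,
$$\mathbb E_s\big[e^{v'_i}\,\big|\,X_0,\dots,X_i\big]\le e^{-1}+\frac{e-e^{-1}}{10}\le e^{-1/2}.$$

For $0\le j<N$, let $\Sigma_j$ be the sum of the $v'_i$ over $0\le i\le n-N$ with $i\equiv j$ modulo $N$. This sum has at least $n/N-2$ terms, which come from consecutive windows. Successive conditioning gives $\mathbb E_s[e^{\Sigma_j}]\le\exp[1-n/(2N)]$. By Jensen's inequality, the same bound holds for $\mathbb E_s[e^{V'}]$, where $V'=N^{-1}\sum_j\Sigma_j$.

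On $G$ we have $V(t,u)\le V'+2W/N\le V'+n/(4N)$. We conclude since $n/(4N)\ge aH^2(t,u)$. □

*Proof of Theorem 1(i).* Select $u$ if $V(t,u)>0$ and $t$ otherwise. For $s\in\mathcal B(t,\varepsilon,\tau)$, Proposition 1 with $t_0=t$ and $r=H(t,u)$ yields
$$\mathbb P_s[V(t,u)\ge0]\le e^{1-aH^2(t,u)}+2e^{-cnd^2}\le5e^{-cnd^2}.$$
The other error is treated symmetrically. □

## 5. An application to model selection

Following [4], a set $S\subset\mathcal S$ has *metric dimension bounded by $D$* if, for every $\eta>0$, it has an $\eta$-net in $\mathcal S$ with at most $\exp[Dz^2]$ points in any open $H$-ball of radius $z\eta$, for all $z\ge2$. Consider a countable family of models $S_m\subset\mathcal S$, $m\in\mathcal M$, with metric dimensions bounded by $D_m$. Fix weights $\Delta_m$ with $\sum_me^{-\Delta_m}\le1$.

**Theorem 2.** *There is an estimator $\hat s$, which depends only on $n,\alpha,k,l$, the models and the weights, with the following property. Let $s\in\mathcal S$ have a finite escape time, and let $t$ be any regular kernel with $\tau(s)H^2(s,t)\le c$. For $m\in\mathcal M$, set*
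$$\rho_m^2=H^2(s,t)+H^2(t,S_m)+\frac{D_m+\Delta_m+1}{n}.$$
*Then, for all $m$ and all $r\ge\rho_m$,*
$$\mathbb P_s[H(s,\hat s)>Cr]\le3e^{-cnr^2}+2e^{-cn/\tau(s)}.\tag{5.1}$$
*Consequently,*
$$\mathbb E_s[H^2(s,\hat s)]\le C\inf_m\rho_m^2+2e^{-cn/\tau(s)}.\tag{5.2}$$

When $s$ is regular, the choice $t=s$ recovers the risk bound of [5], up to constants.

*Proof.* We use the T-estimator of [4] with our tests. Because of the event $G$, we repeat its analysis.

Define $\eta_m$ by $a\eta_m^2=8(D_m+\Delta_m+1)$ and let $S'_m$ be the corresponding net for $S_m$. Enumerate the countable set $S'=\bigcup_mS'_m$. For $u\in S'$, let $\eta(u)=\min\{\eta_m:u\in S'_m\}$. The minimum exists because $\sum_m e^{-\Delta_m}<\infty$. For distinct $t',u\in S'$, say that $u$ *beats* $t'$ if
$$V(t',u)>a\big(\eta^2(u)-\eta^2(t')\big),$$
with ties decided by the enumeration. Of any two distinct points, exactly one beats the other. Let
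$$\mathcal D(t')=\sup\{H(t',u):u\text{ beats }t'\},\qquad\sup\emptyset=0.$$
Let $\hat s$ be the first point of $S'$ with $\mathcal D(\hat s)\le\inf\mathcal D+n^{-1/2}$. For every $t'\in S'$,
$$H(t',\hat s)\le\mathcal D(t')\vee\mathcal D(\hat s)\le\mathcal D(t')+n^{-1/2}.\tag{5.3}$$

Fix $m$ and $r\ge\rho_m$. Choose $t^*\in S'_m$ with $H(t,t^*)\le H(t,S_m)+2\eta_m$. Let $R$ be a large enough constant multiple of $r$, so that $R\ge2\eta_m\vee\kappa H(t,t^*)$ and $H^2(s,t)\le cR^2$. If $R\ge1$, then $\mathcal D(t^*)\le R$ always. Otherwise, Proposition 1, with $t$ and $R$ in place of $t_0$ and $r$, provides an event $G$ such that
$$\begin{aligned}\mathbb P_s[\mathcal D(t^*)>R,\ G]&\le\sum_{u\in S':\,H(t^*,u)>R}\exp\big[1-aH^2(t^*,u)-a\eta^2(u)+a\eta_m^2\big]\\&\le e^{1-aR^2/4}\sum_{j\in\mathcal M}e^{-a\eta_j^2}\sum_{u\in S'_j}e^{-aH^2(t^*,u)/2}.\end{aligned}$$
Splitting the inner sum into dyadic shells around $t^*$ bounds it by
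$$e^{4D_j}+\sum_{i\ge1}\exp\big[4^{i+1}D_j-4^ia\eta_j^2/2\big]\le2e^{4D_j}.$$
The double sum is thus at most $2e^{-8}$. Adding $\mathbb P_s[G^c]$, we get
$$\mathbb P_s[\mathcal D(t^*)>R]\le3e^{-cnr^2}+2e^{-cn/\tau(s)}.$$
Together with (5.3) and the triangle inequality, this proves (5.1). Since $H\le1$, integration gives (5.2). □

**Corollary 1.** *If the models consist of regular kernels then, for every $s\in\mathcal S$,*
$$\mathbb E_s[H^2(s,\hat s)]\le C\inf_m\Big\{\tau(s)H^2(s,S_m)+\frac{D_m+\Delta_m+\tau(s)}{n}\Big\}.$$

*Proof.* If $\tau(s)H^2(s,S_m)<c$, use (5.2) with $t\in S_m$ and $e^{-cn/\tau(s)}\le\tau(s)/(cn)$. Otherwise the bound for this $m$ is trivial, since $H\le1$. □

For regular models, either half of Birgé's assumption on $s$ therefore suffices, with constants that need not be known. For the upper half, one takes $\delta$ small enough; the estimator does not depend on $\delta$.

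Neither the restriction on $\tau(s)H^2(s,t)$ nor the remainder in (5.2) can be removed, even for a model with two points.

**Corollary 2.** *Let $t,u$ be strongly regular on $[0,1)$ with Lebesgue measure, $0<\varepsilon\le H(t,u)/4$ and $4/\alpha\le\tau<\infty$. For any $n$ and any estimator $\tilde s$, the supremum of $\mathbb E_{s,\nu}[H^2(s,\tilde s)]$ over $\nu$ and $s\in\mathcal B(t,\varepsilon,\tau)\cup\mathcal B(u,\varepsilon,\tau)$ is at least*
$$\frac{H^2(t,u)}{32}\exp\Big[-\frac{4n}{\alpha\tau}\Big].$$
*If $\tau\varepsilon^2\ge2/\alpha$, it is at least $H^2(t,u)/32$, even over stationary chains.*

*Proof.* Consider the test which selects the centre closer to $\tilde s$. When it errs, $H(s,\tilde s)\ge H(t,u)/4$. The supremum is therefore at least $H^2(t,u)\,e_n(\varepsilon,\tau)/32$, and Theorem 1 applies. □

For fixed $t,u$, large $\tau$ and $n\gg\tau\log\tau$, the upper bound (5.2) is of order $1/\tau$ when $\varepsilon^2=c/\tau$. Multiplying $\varepsilon$ by a constant raises the minimax risk to order one.

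## 6. Chains started from the reference measure

One might hope that no condition on $s$ is needed if the chain starts well. In this section $\pi$ is Lebesgue measure on $[0,1)$, $X_0$ has law $\pi$, and nothing is assumed about $\tau(s)$.

We use Lemma 1 with $p=w=\varepsilon^2$ and $q=0$, so that $\nu_A=\pi$. Under $\mathbb Q$, the first $T$ transitions follow $t$ and all later ones follow $u$, where
$$\mathbb Q[T=j]=\varepsilon^2(1-\varepsilon^2)^j,\qquad j\ge0.$$

### 6.1. Tests

**Theorem 3.** *Let $t,u$ be strongly regular, $0<\varepsilon\le H(t,u)/2$ and $\xi=\varepsilon^2/H^2(t,u)$.*

*(i) If a test satisfies $\mathbb P_{u,\pi}[\psi=t]\le\zeta$ with $0<\zeta\le1/16$ then, whatever $n$,*
$$\sup_{H(s,t)\le\varepsilon}\mathbb P_{s,\pi}[\psi=u]\ge c\big(1\wedge\xi\log(1/\zeta)\big)\vee\Big(1-\frac{C}{\xi\log(1/\zeta)}\Big).$$

*(ii) The smallest sum of errors between the two full $H$-balls of radius $\varepsilon$ is at least $c\,\xi\log(1/\xi)$ for all $n$. It is at most $C\xi\log(1/\xi)$ when $n\ge C\log(1/\xi)/H^2(t,u)$.*

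In particular, if a sequence of tests is consistent at $u$, its maximal error over any fixed ball around $t$ tends to one.

*Proof.* The change of measure below is of the type used for detection delays in [12]. Let $\mathbb Q_j$ be the law of the observations given $T=j$. By (3.2), $\mathrm{KL}(\mathbb Q_j,\mathbb P_{u,\pi})\le C_1jH^2(t,u)$. The data processing inequality gives
$$\mathbb Q_j[\psi=t]\le\frac{C_1jH^2(t,u)+\log2}{\log(1/\zeta)}.$$
Averaging over $T$, whose mean is at most $\varepsilon^{-2}$, and applying Lemma 1 gives the second bound in (i). The right-hand side is also at most $1/2$ for $j\le J=\log(1/\zeta)/(4C_1H^2(t,u))$. Since $\mathbb Q[T\le J]\ge1-e^{-\varepsilon^2J}$, the first bound follows.

For the lower bound in (ii), either the error at $u$ exceeds $\sqrt\xi/16\ge c\,\xi\log(1/\xi)$, or (i) applies with $\zeta=\sqrt\xi/16$.

For the upper bound, use the test of Proposition A with $N'=\lceil3\log(1/\xi)/(\alpha H^2(t,u))\rceil$ and discard the later observations. Its errors at the centres are at most $\xi$. By Lemma 2 and (4.2), its errors over the balls are at most $2\xi+8N'm_0\beta\varepsilon^2/\alpha\le C\xi\log(1/\xi)$. □

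### 6.2. Estimation

For a model $S$ of strongly regular kernels, let
$$R_n(\varepsilon)=\inf_{\tilde s}\ \sup_{t\in S}\ \sup_{H(s,t)\le\varepsilon}\mathbb E_{s,\pi}[H^2(s,\tilde s)].$$

**Theorem 4.** *(i) For all $n$ and $0<\varepsilon^2\le1/2$,*
$$R_n(\varepsilon)\ge\tfrac14R_{\lceil\varepsilon^{-2}\rceil}(0)-\varepsilon^2.$$

*(ii) Let $\gamma\in(0,1)$ and $K\ge1$. Assume that, for all $N\ge1$, $R_N(0)\ge N^{-\gamma}/K$ and $S$ has an $N^{-\gamma/2}$-net in $\mathcal S$ with at most $\exp[KN^{1-\gamma}]$ points. Then, for all $n$ and $0<\varepsilon\le c$,*
$$c\,\big(n^{-\gamma}+\varepsilon^{2\gamma}\big)\le R_n(\varepsilon)\le C\,\big(n^{-\gamma}+\varepsilon^{2\gamma}\big),$$
*where $c$ and $C$ also depend on $\gamma$ and $K$.*

The approximation term $\varepsilon^2$ of the i.i.d. theory is thus replaced by $\varepsilon^{2\gamma}$, even when $\varepsilon$ is known. For transition densities of smoothness $\sigma$ on $[0,1)^2$, the usual exponent is $\gamma=\sigma/(\sigma+1)$; see [11].

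*Proof.* (i) Take $u\equiv1$, and let $\mathbb Q^t$ be the switching law associated with $t\in S$. Since $H^2(s_A,\tilde s)\ge H^2(t,\tilde s)/2-\varepsilon^2$, Lemma 1 shows that the maximal risk of $\tilde s$ is at least
$$\tfrac12\sup_{t\in S}\mathbb E_{\mathbb Q^t}[H^2(t,\tilde s)]-\varepsilon^2.$$
Let $N=\lceil\varepsilon^{-2}\rceil$. The event $\{T\le N\}$ has probability at least $1/2$. Given this event, the observations can be simulated from $N$ transitions of the chain $t$ without knowing $t$: draw $T$, keep the first $T\wedge n$ transitions, and continue with i.i.d. uniform variables. The supremum is therefore at least $R_N(0)/2$.

(ii) The lower bound follows from (i) and $R_n(\varepsilon)\ge R_n(0)$, because $\gamma<1$.

For the upper bound we use Lepski's method [15] over initial segments. Let $n_*=n\wedge\varepsilon^{-2}$, and let $N$ range over the powers of two not exceeding $n_*$. Let $\hat s_N$ be the estimator of Theorem 2 based on $X_0,\dots,X_N$, with the $N^{-\gamma/2}$-net as its only model. This model has metric dimension bounded by $KN^{1-\gamma}$. Set
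$$r_N^2=C\big(N^{-\gamma}+N^{-1}\log(5n_*/N)\big),$$
which decreases with $N$.

Let $t\in S$ and $H(s,t)\le\varepsilon$. Since $\tau(t)\le2/\alpha$ and $H\le1$, (5.1) gives $\mathbb P_{t,\pi}[H(t,\hat s_N)>r_N]\le N/n_*$ for $C$ large enough. By Lemma 2 and (4.2),
$$\mathbb P_{s,\pi}[H(t,\hat s_N)>r_N]\le CN/n_*.\tag{6.1}$$

Let $\hat N$ be the largest $N$ such that $H(\hat s_{N_1},\hat s_{N_2})\le r_{N_1}+r_{N_2}$ for all $N_1,N_2\le N$, and set $\tilde s=\hat s_{\hat N}$. If $H(t,\hat s_{N_1})\le r_{N_1}$ for all $N_1\le N$, then $\hat N\ge N$ and $H(t,\tilde s)\le3r_N$. We decompose according to the first $N$ for which the event in (6.1) occurs, and obtain
$$\mathbb E_{s,\pi}[H^2(t,\tilde s)]\le C\Big(n_*^{-\gamma}+\frac1{n_*}+\sum_{N\ge2}\frac N{n_*}r_{N/2}^2\Big)\le C\Big(n_*^{-\gamma}+\frac{\log^2(5n_*)}{n_*}\Big)\le Cn_*^{-\gamma}.$$
We conclude with $H^2(s,\tilde s)\le2H^2(t,\tilde s)+2\varepsilon^2$. □

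## 7. Conclusion

The assumption of [5] can be moved from the true chain to the model, but something must still be required of the truth. A kernel at distance $\varepsilon$ from the model can enter a hidden set after about $\varepsilon^{-2}$ steps. Robust inference remains possible, uniformly over such kernels, when it leaves that set in a small fraction of this time. It fails when the two times are comparable.

Our bounds give orders of magnitude, and we have not optimized their dependence on $\alpha,\beta,k,l,\delta$. The least favourable kernels oscillate at a very fine scale, so a smoothness assumption on $s$ itself, or a fixed finite state space, could lead to different answers. The parametric case $\gamma=1$ of Theorem 4 is not settled here.
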